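# Layered online bin packing with delay and holding costs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online bin packing with delay and holding costs when bins are themselves packed into bins, following a tree of bin types with $L$ layers. Items reveal their delay functions and are assigned irrevocably on arrival, and a bin collects holding cost until the outermost bin around it is released. We prove that the best competitive ratio on worst-case trees is $\Theta(\Pi^L)$, with or without randomisation, where $\Pi\approx1.691$ is the harmonic constant of bin packing. For each individual tree we determine the best ratio within a factor $O(L^2)$. A lower bound of $\Omega(1.16^L)$ holds even if the algorithm may repack freely. Nested capacities thus make multi-level aggregation exponentially harder in the depth.

**Keywords:** competitive analysis, online algorithm, bin packing, multi-level aggregation

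## 1. Introduction

Goods seldom leave a depot in a single layer of packaging. Parts go into cartons, cartons onto pallets, and pallets into containers. Each unit costs something to use, has limited room, and takes up a fixed amount of room in the next unit however little it holds. A dispatcher who waits can fill the units better, but pays for late goods and rented equipment in the meantime.

Ahlroth, Schumacher and Orponen [1] formulated the one-layer case as online bin packing with delay and holding costs, a common generalisation of bin packing and TCP acknowledgement [2], and gave a 7-competitive algorithm. They closed by proposing that bins be packed into the bins of a further layer, and observed that without capacities this gives the joint replenishment problem. We treat this extension for any number of layers, with capacities in all of them.

Without capacities and holding costs, the $L$-layer problem is *multi-level aggregation*. Its first competitive ratio was exponential in $L$ [3]. Later work reduced this to $O(L)$ for deadlines [4, 6], and to $O(L^2)$ [5] and recently $2L$ [7] for general delays. Lu, Ren and Liu [8] also obtain a linear ratio when one capacity limits the whole shipment and each shipment pays its longest wait. On the packing side, one-layer variants have been studied in which items wait unpacked [9, 10] or have deadlines [11]. We know of no earlier competitive analysis for nested capacities with delay costs.

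Since one layer of capacity costs only a constant factor, one might hope for a ratio polynomial in $L$. We show that the losses of the layers multiply, and find the exact rate. Let $t_1=2$, $t_{j+1}=t_j(t_j-1)+1$, and
$$\Pi=\sum_{j\ge1}\frac1{t_j-1}=1.69103\ldots$$
We prove three results.

1. A deterministic algorithm is $100\,\Pi^{L-1}$-competitive on every tree with $L$ layers. No randomised algorithm has a ratio below $\Pi^{L-1}$ on all such trees.
2. For every tree $T$, the best ratio lies between $\rho(T)$ and $28L^2\rho(T)$. Here $\rho(T)$ is a packing parameter that does not involve time.
3. A randomised lower bound of $\Omega(1.16^L)$ holds even when no bin directly holds more than two objects and everything may be repacked until its release.

The algorithms are *clairvoyant*: they learn an item's delay function when the item arrives. Without this, no ratio depending only on $L$ is possible even for joint replenishment [15]. The lower bounds hold against clairvoyant algorithms, use linear delays with item-dependent rates, and need no holding costs.

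Our algorithm keeps the balancing principle of [1] and borrows the counters and recursive look-ahead budgets of [4–7]. A bound that treated all layers alike would lose an unbounded factor beyond $\Pi^L$. We therefore give an analysis that charges each layer of the optimum at its own rate, and that also covers holding costs. The constant $\Pi$ is the limiting ratio of the Harmonic algorithm [12] and the price of clustering for large clusters [9, 10]. Its powers also occur in multidimensional box packing [13, 14].

Section 2 gives the model, Section 3 the algorithm and its analysis, and Section 4 the lower bounds. Section 5 collects the results in Table 1 and lists open questions. Appendix A proves a packing lemma.

## 2. The model

A *hierarchy* $T$ is a finite rooted tree of *bin types*, known in advance. The root $r$ is in layer $L$, a child is one layer below its parent, and the lowest layer is 1. Type $v$ has an opening cost $B_v\ge0$ and a holding rate $h_v\ge0$, with $B_r>0$. Every bin has capacity 1. A bin of type $v\ne r$ occupies room $\sigma_v\in[0,1]$, its *outer size*, in a bin of the parent type $v^+$.

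Item $k$ arrives at time $a_k$ with a type $v_k\in T$, a size $s_k\in[0,1]$ and a delay function $D_k$. It must be put at once into a new or unreleased bin of type $v_k$. A bin may be put into a bin of its parent type at any time. All placements are irrevocable, and the items and bins directly inside a bin must have total size at most 1.

A root bin together with the bins nested in it is a *package*. Releasing a package releases all its contents, and everything must eventually be released. Arrivals at a given time precede releases at that time.

A bin of type $v$ costs $B_v$, plus $h_v$ per time unit from its opening to its release. An item released after waiting for time $t$ costs $D_k(t)$. We write
$$C_{tot}=C_B+C_D+C_H$$
for the sum of the opening, delay and holding costs. Starred symbols refer to an optimal offline solution OPT, which uses $n_v^*$ bins of type $v$. The competitive ratio is the supremum of $\mathbb E[C_{tot}]/C_{tot}^*$ over finite inputs fixed in advance. For $L=1$ these are the costs of [1]. If all sizes and holding rates are zero, we obtain multi-level aggregation.

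Following [1], we assume that $D_k$ is continuous and non-decreasing, that $D_k(0)=0$, and that $D_k(t')$ exceeds the total opening cost of the path from $v_k$ to $r$ for some $t'$. A solution that keeps $k$ longer than $t'$ is improved by releasing $k$ alone on arrival. Adding $\max(t-t',0)$ to $D_k(t)$ therefore leaves the optimum unchanged, so we may assume that every $D_k$ is unbounded.

Define the *weight* of a size by $w(x)=1/\lfloor1/x\rfloor$ and $w(0)=0$. We use the harmonic weight inequality [12]:
$$\sum_i x_i\le1\quad\Longrightarrow\quad\sum_i w(x_i)\le\Pi .\tag{1}$$
The *price* of a type is defined by
$$P_r=B_r,\qquad P_v=B_v+w(\sigma_v)P_{v^+}.$$
It is the cost per bin of shipping many bins of type $v$ on their own. If a collection of packages has $n_v$ bins of each type $v$, then rearranging terms gives
$$\sum_vB_vn_v=\sum_vP_v\Big(n_v-\sum_{u:\,u^+=v}w(\sigma_u)n_u\Big).\tag{2}$$

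Call a bin *innermost* if it contains no other bin. The saving available from mixing types is measured by
$$\rho(T)=\sup_{\text{packages }Q}\frac{\text{total price of the innermost bins of }Q}{\text{total opening cost of }Q}\ \ge1 .$$
For example, (2) gives $\rho(T)=1$ when every outer size is zero or a unit fraction. Finally, let $A_\ell=\sum_{v\text{ in layer }\ell}P_vn_v^*$.

**Lemma 2.1.** *(a) A package with $x$ bins of type $v$ has opening cost at least $xP_v$.*

*(b) For every layer $\ell$, we have $A_\ell\le\min\{\Pi^{L-\ell},\rho(T)\}\,C_B^*$.*

*Proof.* In any package $n_{u^+}\ge w(\sigma_u)n_u$. Applying this along the path from $v$ to $r$ gives (a).

Let $C_\ell$ be the opening cost of OPT in layer $\ell$. Then $A_L=C_L$, and applying (1) to each bin of layer $\ell+1$ gives $A_\ell\le C_\ell+\Pi A_{\ell+1}$. Hence $A_\ell\le\Pi^{L-\ell}C_B^*$. Deleting all bins below layer $\ell$ from the packages of OPT makes the bins of layer $\ell$ innermost and does not raise the cost. Hence $A_\ell\le\rho(T)C_B^*$. □

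## 3. Layered Release-On-Balance algorithm

The algorithm balances waiting costs against prices. Each type $v$ has a *counter* of capacity $P_v$, initially empty. A counter of capacity zero is always full. An item is *pending* from its arrival until it is selected for shipment.

The counters are fed by two kinds of *sources*, each with a cumulative cost function.

- The source of item $k$ is located at $v_k$ and is *live* while $k$ is pending. Its function is $F(t)=D_k(t-a_k)+h_{v_k}s_k(t-a_k)$.
- The source of type $v$ is located at $v$ and is live while some item of type $v$ is pending. Its function is $F(t)=h_vt$.

Each source has a non-decreasing *clock*, which records how far its cost has been accounted for. When a source first becomes live, its clock is set to the present time. When it becomes live again, the clock is moved to the present time if it is behind. These moves generate nothing.

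*Advancing* a live source from clock reading $\tau$ to $\tau'$ generates the amount $F(\tau')-F(\tau)$. This amount flows continuously into the lowest non-full counter on the path from the location of the source to the root.

**Definition 3.1.** *Layered Release-On-Balance (LROB), with parameter $\gamma>1$, acts as follows.*

1. *An arriving item goes into the most recently opened unreleased bin of its type, if there is one and the item fits. Otherwise it goes into a new bin. These bins stay outside other bins until they are shipped.*
2. *As time passes, live sources are advanced just enough to keep their clocks from falling behind the present time. When the root counter fills, a shipment takes place instantly by steps 3 and 4.*
3. *Let $S$ be the set of types whose whole path to the root has full counters. Keep $S$ up to date as further counters fill. The items of a type cease to be pending as soon as it joins $S$. Each $v\in S$, in any order, performs one look-ahead. It advances the sources with the smallest clock among the live sources in its subtree, moving tied clocks together, until $\gamma P_v$ has been generated or no such source is live.*
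4. *Working from the bottom up, pack all bins of the types in $S\setminus\{r\}$ into new bins of their parent types, using Lemma 3.2 once for each parent. Release all root bins, and empty the counters of $S$.*

During a look-ahead of $v$, the counters from $v$ to the root are full and live sources are located outside $S$. Everything generated therefore enters counters strictly below $v$. Look-aheads terminate because delay functions are unbounded. For the same reason, another shipment occurs as long as an item is pending. Each shipment contains an item, so the algorithm releases everything in finitely many shipments.

### 3.1. Properties of LROB

The first lemma follows from a result on unit fractions by Bar-Noy, Ladner and Tamir [16]. Appendix A contains a proof.

**Lemma 3.2.** *Objects of sizes $x_1,\dots,x_n\in[0,1]$ can be packed into at most $\sum_iw(x_i)+2$ bins.*

Let $X$ be the total amount generated by all sources.

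**Lemma 3.3.** *LROB has cost $C_{tot}\le5X+2\sum_\ell A_\ell$.*

*Proof.* Consecutive bins of step 1 have combined load above 1. Waiting items of type $v$ with total size $y_v$ thus occupy at most $2y_v+1$ bins. By Lemma 3.2, the bin counts of a shipment satisfy
$$n_v\le2y_v+3+\sum_{u:\,u^+=v}w(\sigma_u)n_u\qquad(v\in S).$$
By (2), its opening cost is at most $\sum_{v\in S}P_v(2y_v+3)$. The shipment removes $\sum_{v\in S}P_v$ from the counters, and the total size of all items of type $v$ is at most $n_v^*$. Summing over shipments gives $C_B\le3X+2\sum_\ell A_\ell$.

Only the bins of step 1 exist for a positive time. While type $v$ has pending items, its bins cost at most $h_v(2y_v+1)$ per time unit. Every source is advanced through all the times at which it is live. Hence $C_D+C_H\le2X$. □

To bound $X$, we regard it as a divisible mass and call its points *deposits*. A deposit $z$ has four attributes:

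- the type $v(z)$ whose counter it enters;
- the time $t(z)$ at which it is generated;
- the clock reading $\tau(z)\ge t(z)$ at which it is generated;
- a *witness*, which is the item itself for an item source, and the oldest pending item of the type for a type source.

Let $R_v$ be the set of times at which OPT releases a bin of type $v$. Then $|R_v|\le n_v^*$, and $R_u\subseteq R_v$ whenever $u$ lies below $v$. In particular, OPT releases the witness of $z$ at a time in $R_{v(z)}$. We call $z$

- *paid* if OPT releases its witness after $\tau(z)$;
- *sound* if it is not paid and $R_{v(z)}\cap(t(z),\tau(z)]=\emptyset$;
- *speculative* otherwise.

OPT releases the witness of a sound deposit $z$ no later than $t(z)$. Deposits of step 2 have $t(z)=\tau(z)$, so they are never speculative.

Let $M_v$, $Z_v$ and $U_v$ be the paid, sound and speculative mass that enters the counter of $v$. A subscript $\ell$ denotes the sum over a layer, and no subscript denotes the sum over all types. Thus $X=M+Z+U$.

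**Lemma 3.4.** $M\le C_D^*+2C_H^*$.

*Proof.* If item $k$ waits for time $d_k$ in OPT, its source generates paid mass at most $D_k(d_k)+h_{v_k}s_kd_k$. At any time, the total size of the waiting items of a type is at most the number of unreleased bins of that type. The item sources therefore contribute at most $C_D^*+C_H^*$.

If the source of type $v$ generates a paid deposit $z$, then OPT has an unreleased bin of type $v$ at time $\tau(z)$. Since clocks never move back, the type sources contribute at most $C_H^*$. □

Call a look-ahead of $v$ at time $p$ *good* if it generates the full amount $\gamma P_v$ and each of its deposits $z$ satisfies $R_v\cap(p,\tau(z)]=\emptyset$. Since $R_{v(z)}\subseteq R_v$, a good look-ahead generates no speculative deposit.

**Lemma 3.5.** *Suppose that $v$ performs a look-ahead at time $p$, and that a sound deposit $z$ enters its counter at time $t(z)>p$. If $R_v\cap(p,t(z)]=\emptyset$, then the look-ahead is good.*

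*Proof.* As $z$ is sound, $R_v\cap(p,\tau(z)]=\emptyset$, and OPT releases the witness of $z$ by time $p$. The witness has thus arrived by time $p$, and it is still pending in LROB when $z$ is generated. Hence the source of $z$ was live throughout the look-ahead, in the subtree of $v$, with clock at most $\tau(z)$.

The look-ahead therefore stopped only after generating $\gamma P_v$. It always advanced the smallest clocks, so all its deposits have clock readings at most $\tau(z)$. □

**Lemma 3.6.** *If $v$ performs $N_v$ look-aheads, of which $G_v$ are good, then*
$$Z_v\le P_v(n_v^*+G_v),\tag{3}$$
$$P_v(N_v-G_v)\le P_vn_v^*+M_v+U_v.\tag{4}$$

*Proof.* Let the look-aheads occur at $p_1<\dots<p_{N_v}$, and put $p_0=-\infty$ and $p_{N_v+1}=\infty$. *Cycle $j$* consists of the deposits entering the counter of $v$ during $(p_j,p_{j+1}]$. Its mass is exactly $P_v$ for $j<N_v$, and at most $P_v$ for $j=N_v$.

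If cycle 0 contains a sound deposit, then $R_v$ meets $(p_0,p_1]$. If cycle $j\ge1$ contains one, then by Lemma 3.5 either $R_v$ meets $(p_j,p_{j+1}]$ or look-ahead $j$ is good. This proves (3).

For (4), consider the indices $j$ for which look-ahead $j$ is not good. If cycle $j-1$ has no sound deposit, it contributes $P_v$ to $M_v+U_v$. Otherwise choose a sound deposit $z_j$ in it, and let $e_j$ be the last time in $R_v$ not after $t(z_j)$. This time exists because OPT has released the witness by $t(z_j)$.

For two such indices $j<j'$ we have $t(z_{j'})>p_j$. By Lemma 3.5, $R_v$ meets $(p_j,t(z_{j'})]$, so $e_{j'}>p_j\ge e_j$. The times $e_j$ are thus distinct, and there are at most $n_v^*$ of them. □

### 3.2. Bounds on LROB competitive ratio

By Lemma 2.1, prices can overstate the cost of OPT most in the lowest layers. The next lemma charges those layers least.

**Lemma 3.7.** $\displaystyle X\le\sum_{\ell=1}^L\frac{\gamma^\ell}{\gamma-1}(A_\ell+M_\ell)$.

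*Proof.* Good look-aheads generate only paid and sound mass, so $\gamma\sum_vP_vG_v\le M+Z$. Together with (3), this gives $M+Z\le\sum_\ell(A_\ell+M_\ell)+(M+Z)/\gamma$, that is,
$$M+Z\le\frac{\gamma}{\gamma-1}\sum_\ell(A_\ell+M_\ell).\tag{5}$$

All speculative mass comes from look-aheads that are not good. By (4), those in layer $\ell$ generate at most $\gamma(A_\ell+M_\ell+U_\ell)$, and all of it enters lower layers. Put $\phi_\ell=(\gamma^\ell-1)/(\gamma-1)$. This sequence is increasing and satisfies $\gamma\phi_{\ell-1}=\phi_\ell-1$. Hence
$$\sum_\ell\phi_\ell U_\ell\le\sum_\ell\phi_{\ell-1}\,\gamma\,(A_\ell+M_\ell+U_\ell)=\sum_\ell(\phi_\ell-1)(A_\ell+M_\ell+U_\ell).$$
It follows that $U\le\sum_\ell(\phi_\ell-1)(A_\ell+M_\ell)$. Adding (5) proves the lemma, since $\phi_\ell-1+\gamma/(\gamma-1)=\gamma^\ell/(\gamma-1)$. □

**Theorem 3.8.** *Let $T$ have $L$ layers, and let delay functions be revealed on arrival. With both delay and holding costs, LROB has competitive ratio at most $100\,\Pi^{L-1}$ for $\gamma=1.3$, and at most $28L^2\rho(T)$ for $\gamma=1+1/L$.*

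*Proof.* Lemmas 3.3, 3.4 and 3.7 give
$$C_{tot}\le\sum_{\ell=1}^L\Big(\frac{5\gamma^\ell}{\gamma-1}+2\Big)A_\ell+\frac{10\gamma^L}{\gamma-1}(C_D^*+C_H^*).$$

Let $\gamma=1.3$. Using $A_\ell\le\Pi^{L-\ell}C_B^*$ and summing the geometric series, the first term is at most
$$\Big(\frac{5}{0.3}\cdot\frac{1.3}{\Pi-1.3}+\frac2{\Pi-1}\Big)\Pi^LC_B^*\le59\,\Pi^LC_B^*.$$
The coefficient of the second term is below $34\,\Pi^L$. Since $59\,\Pi<100$, the first bound follows.

Let $\gamma=1+1/L$. Then $\gamma^\ell/(\gamma-1)\le eL$. Using $A_\ell\le\rho(T)C_B^*$ we obtain
$$C_{tot}\le(5eL+2)L\rho(T)C_B^*+10eL(C_D^*+C_H^*)\le28L^2\rho(T)C_{tot}^*.\qquad\square$$

## 4. Lower bounds

In both proofs we give a distribution on inputs and compare the expected cost of an arbitrary deterministic algorithm with that of OPT. By Yao's principle, the resulting ratio also bounds randomised algorithms.

### 4.1. A bound for every hierarchy

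We make the algorithm spread a few urgent items over so many bins that it must ship each type separately. Although every delay rate is revealed, bisection hides which rates will count as urgent. Bisection of item sizes is a known device [17], and Chiang et al. [11] hide whether deadlines are early or late in a deterministic bound for one layer.

**Theorem 4.1.** *On any hierarchy $T$, no randomised clairvoyant algorithm has competitive ratio below $\rho(T)$. This holds for linear delay functions with item-dependent rates.*

*Proof.* Fix a package $Q$ with opening cost $c$. Let its innermost bins have the distinct types $v_1,\dots,v_m$, with $x_i$ bins of type $v_i$. Choose an integer $q\ge2$ and a number $\Lambda>1$. Put
$$n=q^3\sum_ix_i,\qquad K=2^n,\qquad\bar P=\max_vP_v .$$

*The input.* There are $m$ consecutive phases. In phase $i$, a total of $q^3x_i$ items of type $v_i$ and size $1/q^2$ arrive one by one, at intervals of $\Lambda^{-(m+2)K}$. The phase starts with $[\alpha,\beta]=[iK,(i+1)K]$. The next item has delay rate $\Lambda^{(\alpha+\beta)/2}$ and is marked *urgent* independently with probability $1/q$. The mark is not shown to the algorithm. The midpoint $(\alpha+\beta)/2$ then replaces $\beta$ if the item is urgent, and replaces $\alpha$ otherwise.

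Let $\theta_i$ be the final value of $\beta$. The final interval has length at least 1. Thus the urgent items of the phase have rates at least $\Lambda^{\theta_i}$, and the others have rates at most $\Lambda^{\theta_i-1}$. Also $1\le\theta_1<\dots<\theta_m$. After its last arrival, the phase ends with a pause of length $\bar P\Lambda^{-\theta_i}$.

*The online cost.* Call a bin *hot* once it directly contains an urgent item, and let $H_i$ be the number of hot bins of type $v_i$. The arrival time and rate of an item depend only on earlier marks, so its bin is chosen independently of its own mark. The expected number of items of phase $i$ put into bins that are not yet hot is therefore $q\,\mathbb E[H_i]$. At most $q^2H_i$ items are put into bins that are already hot. Hence
$$\mathbb E[H_i]\ge\frac{q^3x_i}{q^2+q}.$$

A hot bin of type $v_i$ that is not released before phase $i$ ends has an item with delay cost at least $\bar P$. By Lemma 2.1(a), the packages released during phase $i$ cost at least $P_{v_i}$ for each bin of type $v_i$ in them. These charges are disjoint, so
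$$\mathbb E[C_{tot}]\ge\sum_iP_{v_i}\mathbb E[H_i]\ge\frac{q^2}{q+1}\sum_ix_iP_{v_i}.$$

*The offline cost.* Pack the urgent items separately, $q^2$ to a bin. Release each of these bins in a package of its own at the last arrival of its phase. The expected opening cost is at most $c'=\sum_i(x_i+1)\sum_vB_v$, which does not depend on $q$. Release all other items in $q$ copies of $Q$ at the end of the input.

Each item then has delay cost at most $(n+m\bar P)/\Lambda$, and the whole input lasts at most that many time units. For fixed $q$ and large $\Lambda$, the delay and holding costs together are at most 1. Thus $\mathbb E[C_{tot}^*]\le qc+c'+1$. Letting $q\to\infty$ gives the lower bound $\sum_ix_iP_{v_i}/c$, and $Q$ was arbitrary. □

**Corollary 4.2.** *The supremum, over hierarchies with $L$ layers, of the best clairvoyant competitive ratio lies between $\Pi^{L-1}$ and $100\,\Pi^{L-1}$. This holds for deterministic and for randomised algorithms.*

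*Proof.* Take the complete $g$-ary tree with $L$ layers, with $B_r=1$ and all other opening costs zero. Give the children of each internal type the outer sizes $1/t_j+\varepsilon$ for $j=1,\dots,g$. For small $\varepsilon>0$, these sizes sum to at most 1 and have weights $1/(t_j-1)$.

The package with one bin of each type has cost 1, and its innermost bins have total price $\big(\sum_{j\le g}1/(t_j-1)\big)^{L-1}$. Let $g\to\infty$ and apply Theorems 4.1 and 3.8. □

### 4.2. A bound that allows repacking

The preceding proof exploits irrevocable assignment. Exponential growth remains when the algorithm decides only what to ship and when, as in multi-level aggregation.

**Theorem 4.3.** *For every $L\ge6$ there is a hierarchy with at most $L$ layers and no holding costs on which every randomised clairvoyant algorithm has competitive ratio at least*
$$\tfrac1{18}\,(3/2)^{\lfloor(L-3)/2.71\rfloor}=\Omega(1.16^L).$$
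*This holds even if the algorithm may repack everything until its release. All items have size 1 and linear delay functions, and all outer sizes lie in $\{2/5,3/5,1\}$.*

The construction has many *channels*, each working on its own time scale. A channel receives successive lots of items that can share bins, and OPT waits for the last lot. An online algorithm recognises the last lot only during a pause, when it is too late to share packages with the faster channels.

*Proof.* Put
$$m=\lfloor(L-3)/2.71\rfloor,\qquad d=2^m,\qquad n=\lceil\log_{3/2}d\rceil,\qquad g=d\,2^n,\qquad J=g\,2^n .$$

*The hierarchy.* Let $\Gamma_i$ be the complete binary tree with $i+1$ layers in which siblings have outer sizes $3/5$ and $2/5$, and hence weights $1$ and $1/2$. For a leaf $u$, let $\pi_u$ be the product of the weights on its path, so that $\sum_u\pi_u=(3/2)^i$. One top bin of $\Gamma_i$ can hold one bin of every leaf type. Conversely, if it holds $x_u$ bins of each leaf type $u$, then
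$$\pi_ux_u\le1\ \text{ for every }u,\qquad\sum_u\pi_ux_u\le(3/2)^i.\tag{6}$$
Both inequalities follow by induction. The bins directly inside a bin have total weight at most $3/2$, and those of a single type have total weight at most 1.

Start with $\Gamma_n$ and give each of its leaves $g$ children of outer size 1. These are the channels, numbered $1,\dots,J$. Each channel is the top of a copy of $\Gamma_m$. Number the leaves of $\Gamma_m$ so that their weight products satisfy $\pi'_1\ge\dots\ge\pi'_d$, and write $(j,a)$ for leaf $a$ of channel $j$.

The root has opening cost 1 and all other types cost zero. If channel $j$ lies below the leaf $u$ of $\Gamma_n$, then type $(j,a)$ has price $\pi_u\pi'_a\le1$. The number of layers is $n+m+2\le2.71m+3\le L$.

*The input.* All time intervals include their start and exclude their end. A round of order 0 is a *tick*, an interval of length $T_0=1$. A round of order $j\ge1$ draws $b$ uniformly from $\{1,\dots,d\}$, independently of all other draws. It consists of $d$ consecutive rounds of order $j-1$, called its *stages*, with a *pause* of length $\Delta_j=JdT_{j-1}$ inserted after stage $b$. Its length is $T_j=dT_{j-1}+\Delta_j$.

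At the start of each stage $a\le b$, a lot of $d^{j-1}$ items of type $(j,a)$ arrives, each with delay function $t/\Delta_j$. The input is one round of order $J$, and has $d^J$ ticks.

*The offline cost.* Stage $b$ of a round of order $j$ has $d^{j-1}$ ticks. At the start of each, ship one bin of channel $j$ holding one item of each of the types $(j,1),\dots,(j,b)$. This ships all lots of the round. An item of channel $j$ waits at most $dT_{j-1}$, at cost at most $1/J$. Each channel receives at most $d^J$ items, so the total delay cost is at most $d^J$.

Fix a tick, and let $Y_u$ be the number of channels below $u$ that ship a bin at that tick. Then $\max_uY_u$ packages suffice. Each channel ships independently with probability $1/d$, so $Y_u$ has mean $2^n$ and variance at most $2^n$. Hence
$$\mathbb E\big[\max_uY_u\big]\le2^n+\Big(\sum_u\operatorname{Var}Y_u\Big)^{1/2}\le2\cdot2^n .$$
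Summing over the ticks and adding the delay cost gives
$$\mathbb E[C_{tot}^*]\le3\cdot2^nd^J=3g\,d^{J-1}.\tag{7}$$

*The online cost.* Give each item the price of its type. Call an item *eligible* if it arrives in a stage $a\le d/2$ of its round, and *decisive* if in addition $a=b$. Let $V$ be the total price of the decisive items. There are $d^{J-j}$ rounds of order $j$, so
$$\mathbb E[V]=g\,d^{J-2}\sum_u\pi_u\sum_{a\le d/2}\pi'_a\ \ge\ \tfrac12\,g\,d^{J-2}(3/2)^{n+m}.\tag{8}$$
We split the decisive items into three groups by release time.

First, an item still unreleased when the pause of its round ends has delay cost at least 1. These items contribute at most $C_D$ to $V$.

Second, consider the items released during the pause of their own round. Pauses are disjoint, and the decisive items of one round have a single type. By Lemma 2.1(a), these items contribute at most $C_B$.

Third, call an eligible item *early* if it is released during the stage of its round in which it arrives. At any time, at most one stage of a round of order $j$ is in progress. The early items in a package therefore have at most one type per channel. By the first inequality of (6), those in a channel bin below $u$ have total price at most $\pi_u$. A bin of type $u$ holds only one channel bin. By the second inequality, the early items of the package thus have total price at most $(3/2)^n$.

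Now fix a round and a stage $a\le d/2$. Given $b\ge a$, the input before the end of stage $a$ is independent of $b$. So is the number of early items in the lot of that stage. Given $b\ge a$, this lot is decisive with probability $1/(d-a+1)\le2/d$. The early decisive items therefore contribute at most $(2/d)(3/2)^n\,\mathbb E[C_B]$ to $\mathbb E[V]$.

Adding the three groups and using $(3/2)^n\ge d$, we obtain
$$\mathbb E[V]\le\frac3d\,(3/2)^n\,\mathbb E[C_{tot}].$$
With (8), this gives $\mathbb E[C_{tot}]\ge\frac16g\,d^{J-1}(3/2)^m$. Dividing by (7) completes the proof. □

The number of items in this construction is doubly exponential in $L$. This is unavoidable: with free repacking and no holding costs, the problem is an instance of set aggregation, which admits a ratio logarithmic in the number of requests [18].

## 5. Conclusions and further work

We have determined the worst-case clairvoyant competitive ratio of layered bin packing with delay and holding costs up to an absolute constant. The ratio grows by the harmonic constant per layer. Table 1 collects the bounds.

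| setting | lower bound | upper bound |
|---|---|---|
| any fixed hierarchy $T$ | $\rho(T)$ | $28L^2\rho(T)$ |
| worst hierarchy with $L$ layers | $\Pi^{L-1}$ | $100\,\Pi^{L-1}$ |
| the same, with free repacking and no holding costs | $\Omega(1.16^L)$ | $100\,\Pi^{L-1}$ |

Table 1: Bounds for clairvoyant algorithms. The lower bounds allow randomisation, and the upper bounds are deterministic.

Three questions remain. The base of the exponential under free repacking is open. Reducing the factor $O(L^2)$ for a fixed hierarchy to a constant would in particular give a constant ratio for multi-level aggregation. Finally, one could stop charging holding cost for a bin once it is placed in the next layer. Our lower bounds apply to that variant, but our upper bounds do not cover it.

## References

[1] L. Ahlroth, A. Schumacher, P. Orponen, Online bin packing with delay and holding costs, Operations Research Letters 41 (2013) 1–6.

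[2] D. R. Dooly, S. A. Goldman, S. D. Scott, On-line analysis of the TCP acknowledgment delay problem, Journal of the ACM 48 (2001) 243–273.

[3] M. Bienkowski, M. Böhm, J. Byrka, M. Chrobak, C. Dürr, L. Folwarczný, Ł. Jeż, J. Sgall, N. K. Thang, P. Veselý, Online algorithms for multi-level aggregation, arXiv:1507.02378.

[4] N. Buchbinder, M. Feldman, J. Naor, O. Talmon, O(depth)-competitive algorithm for online multi-level aggregation, in: SODA 2017.

[5] Y. Azar, N. Touitou, General framework for metric optimization problems with delay or with deadlines, in: FOCS 2019.

[6] J. McMahan, A D-competitive algorithm for the multilevel aggregation problem with deadlines, preprint, 2021.

[7] S. Ahmadian, S. Chawla, R. Kumar, M. Purohit, S. Zhang, Multi-level aggregation via dual fitting: an O(D)-competitive algorithm, arXiv:2608.04258.

[8] T. Lu, R. Ren, S. Liu, Capacitated multi-level aggregation with maximum delay, arXiv:2610.26497.

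[9] Y. Azar, Y. Emek, R. van Stee, D. Vainstein, The price of clustering in bin-packing with applications to bin-packing with delays, in: SPAA 2019.

[10] L. Epstein, On bin packing with clustering and bin packing with delays, arXiv:1908.06727.

[11] P.-L. Chiang, W.-K. Hon, K. Iwama, L.-T. Yang, Online bin packing with dispatch deadlines, arXiv:2611.08792.

[12] C. C. Lee, D. T. Lee, A simple on-line bin-packing algorithm, Journal of the ACM 32 (1985) 562–572.

[13] L. Epstein, R. van Stee, Optimal online algorithms for multidimensional packing problems, SIAM Journal on Computing 35 (2005) 431–448.

[14] A. Caprara, Packing d-dimensional bins in d stages, Mathematics of Operations Research 33 (2008) 203–215.

[15] N. M. Le, S. W. Umboh, N. Xie, The power of clairvoyance for multi-level aggregation and set cover with delay, in: SODA 2023.

[16] A. Bar-Noy, R. E. Ladner, T. Tamir, Windows scheduling as a restricted version of bin packing, ACM Transactions on Algorithms 3 (2007).

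[17] J. Balogh, J. Békési, G. Dósa, L. Epstein, A. Levin, Lower bounds for several online variants of bin packing, Theory of Computing Systems 63 (2019).

[18] R. A. Carrasco, K. Pruhs, C. Stein, J. Verschae, The online set aggregation problem, in: LATIN 2018.

## Appendix A.

*Proof of Lemma 3.2.* If all sizes are zero, one bin suffices. Otherwise, round each positive size $x$ up to the unit fraction $w(x)$ and pack these objects by First-Fit in non-increasing order. Put the objects of size zero into the first bin.

Suppose that $N$ bins are used and that the last is opened by an object of rounded size $1/z$. At that moment every other bin has free room less than $1/z$. Among the bins opened by objects of one rounded size $1/y$, all but the last contain $y$ such objects and are full. Hence at most $z-1$ of the first $N-1$ bins have free room, one for each $y<z$. Their total free room is less than 1, so $\sum_iw(x_i)>N-2$. □
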